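\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array,algorithm}
\usepackage[mathscr]{euscript}
\usepackage{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\newcommand{\bm}{\mathbf}
\newcommand{\cm}[1]{\boldsymbol{\mathscr{#1}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\bl}{\boldsymbol{\ell}}

\title{The Statistical--Computational Gap of Tensor PCA Closes under Dependent Heavy-Tailed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under Gaussian noise, a rank-one signal in a $d$-th order tensor of side $p$ can be estimated at signal-to-noise ratio $\sqrt p$, whereas $p^{d/4}$ is conjectured to be necessary in polynomial time. We prove that $p^{d/4}$ becomes a limit for \emph{all} estimators when the noise is restricted only by moment conditions and there are few observations. For any fixed number of observations, and for up to $c\log\log p$ of them, we construct martingale difference noise with conditional covariance at most the identity under which the signal cannot even be weakly recovered at this level. For a fixed number of observations, the barrier persists when the noise is exchangeable and satisfies the moment conditions given all other observations. Conversely, a polynomial-time procedure matches the lower bound for $n$ observations by using $2n+1$. It needs only $1+\epsilon$ moments and no initial value, and its error is governed by a local moment of the noise.
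\end{abstract}

\section{Introduction}

\subsection{Tensor PCA under Moment Conditions}

Tensor principal component analysis (PCA) asks for a low-rank tensor $\cm{A}^*\in\mathbb{R}^{p\times\cdots\times p}$ of order $d$, given noisy observations of it. With independent Gaussian noise, the problem has two critical signal-to-noise ratios (SNR). Maximum likelihood succeeds at SNR $\sqrt p$, while the known polynomial-time methods require $p^{d/4}$ \citep{RM14,HSS15,ZX18}. For $d\geq3$, the range in between is a standard example of a statistical--computational gap. The evidence for the gap consists of lower bounds for restricted classes of algorithms and of reductions from conjecturally hard problems \citep{KWB19,BB20}.

Noise in images and economic panels is heavy-tailed and dependent across entries. \citet{ZWLS24} therefore replaced independence and Gaussianity by a bound on the $(1+\epsilon)$-th \emph{local moments}, which are the moments of the noise along directions close to the true factors. Their guarantee for truncated gradient descent in tensor PCA is stated at the Gaussian statistical threshold $\sqrt p$, for arbitrarily dependent entries, and it presupposes an accurate initial value. This leaves a basic question. How strong must the signal be if moment conditions are all that is known and no initial value is supplied?

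With one observation the answer is $p^{d/2}$, because the noise may simply contain a second spike (Remark \ref{rem:one}). Repeated observations remove that obstruction. If the conditional covariance is at most the identity, a given false spike of size $\sigma$ reappears in the next observation with probability at most $\sigma^{-2}$. One might then expect a few repetitions to restore the threshold $\sqrt p$.

We show that they do not. As the number $n$ of observations grows slowly with $p$, the information-theoretic exponent decreases to $d/4$, the exponent of the conjectured computational threshold. Throughout, write
\begin{equation}\label{eq:theta}
\theta_n=\frac d4\left(1+\frac{1}{(d+1)^n-1}\right).
\end{equation}
The article makes three contributions.
\begin{itemize}
\item[1.] We prove that no estimator, whatever its running time, can recover a rank-one signal from $n$ observations at SNR below a constant times $p^{\theta_n}$. The noise is a martingale difference sequence with conditional covariance at most the identity. No hardness conjecture is involved.
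\item[2.] We prove a lower bound of order $p^{d/4}$ for exchangeable noise in which every noise tensor is centered and has covariance at most the identity, conditionally on \emph{all} the others.
\item[3.] We give a polynomial-time estimator that succeeds at SNR $p^{\theta_n}$ with $2n+1$ observations, and at SNR $p^{d/4}$ with $O(\log\log p)$ observations. Its error is $\sqrt p$ times a local moment. Unlimited computation thus saves at most about half of the observations.
\end{itemize}
The observations in our lower bounds are not mutually independent, and we do not settle the case of independent observations.

Section \ref{sec:method} describes the model and the estimator. Section \ref{sec:lower} presents the lower bounds and combines them with the upper bound. Section \ref{sec:conc} discusses open problems. The proofs are in the appendices.

\subsection{Related Literature}

Heavy-tailed tensor PCA with independent entries was studied by \citet{DHS20}, \citet{AY21}, and \citet{SX23}. The closest finding is due to \citet{AY21}: the SNR required by the tensor SVD rises to $p^{d/4}$ as the tail index falls to four. That result concerns one estimator, which they show to be suboptimal for heavier tails. Our lower bounds concern every estimator. Table \ref{tab} compares the settings.

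In heavy-tailed mean estimation, \citet{Minsker18} treats the operator norm and \citet{LM19} treat general norms. \citet{ACHLZ26} discovered a small-sample obstruction to the Gaussian rate. For $n\lesssim\log m$ independent observations in $\mathbb{R}^m$ with identity covariance, the minimax $\ell_\infty$ risk is of order $m^{1/(2\lceil n/2\rceil)}$. With $m=p^d$, this is below $\sqrt p$ as soon as $n>2d$. The exponent \eqref{eq:theta} stays above $d/4$ for every $n$.

Several ingredients have precedents. Our estimator uses cross products of different observations \citep{XY19}, recursive dimension reduction \citep{LRV16}, one power step on fresh data \citep{AY21}, and the reconstruction formula of \citet{ZLRY20}. The lower bound uses the known link between rank-one completion and linear systems over $\mathbb{F}_2$ \citep[see][]{CL25}, linear hashing \citep{CW79}, and a maximum rank distance property \citep{Delsarte78,Gabidulin85}. Quadratic phases that cancel along linear configurations appear in \citet{Gowers98} and in the theory of stabilizer states \citep{GNW21}. The new step is a tower of field extensions. It lets each observation be randomized afresh while a family of quadratic phases remains invisible to all of them.

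\begin{table}[ht]
\centering\small
\caption{SNR requirements for rank-one tensor PCA}\label{tab}
\begin{tabular}{p{5.9cm}p{4.1cm}p{4.6cm}}
\toprule
Noise & Sufficient in polynomial time & Necessary\\
\midrule
Gaussian entries \citep{ZX18} & $p^{d/4}$ & $p^{1/2}$, all estimators\\
Independent entries, tail index $4<\alpha<4(d-1)$ \citep{AY21} & $p^{d/4}$ & $p^{(d-1)/\alpha+1/4}$, tensor SVD only\\
Dependent entries \citep{ZWLS24} & $p^{1/2}$, stated given an accurate initial value & --\\
Dependent entries, martingale differences, $1\ll n\leq c\log\log p$ (this article) & $p^{d/4+o(1)}$ & $p^{d/4}$, all estimators\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Notation}

We write $\cm{X}_{(k)}$ for the mode-$k$ matricization, $\times_k$ for the mode-$k$ product, $\circ$ for the outer product, and $\odot$ for the entrywise product. The Frobenius norm, the operator norm, and the $j$-th singular value are $\|\cdot\|_\Fr$, $\|\cdot\|$, and $\sigma_j(\cdot)$. The covariance of a tensor is that of its vectorization. Let $[p]=\{1,\dots,p\}$ and $\mathbb{H}_p=\{\pm p^{-1/2}\}^p$. We assume $p\geq2$. The order $d\geq2$ and the Tucker ranks are fixed, and constants $c,C$ depend only on them unless stated otherwise.

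\section{Methodology}\label{sec:method}

\subsection{Model and Moment Conditions}

We observe
\begin{equation}\label{eq:model}
\cm{Y}_i=\cm{A}^*+\cm{E}_i\in\mathbb{R}^{p\times\cdots\times p},\qquad i=1,\dots,n.
\end{equation}
The signal has known Tucker ranks $(r_1,\dots,r_d)$ and orthonormal factor matrices $\bm{U}_k^*$. Put $r=\max_kr_k$, $\underline\sigma=\min_k\sigma_{r_k}(\cm{A}^*_{(k)})$, and $\kappa=\max_k\|\cm{A}^*_{(k)}\|/\underline\sigma$. Let $\mathcal{V}(\bm{U}_k^*,\delta)$ be the set of unit vectors at distance at most $\delta$ from the column space of $\bm{U}_k^*$. Let $\mathcal{F}_i$ be the $\sigma$-field generated by $\cm{Y}_1,\dots,\cm{Y}_i$.

\begin{assumption}\label{as}
For some $\epsilon\in(0,1]$, $\delta\in(0,1/2]$, and $\nu_\delta\leq\nu$, the conditional law of each $\cm{E}_i$ given $\mathcal{F}_{i-1}$ almost surely has the following properties.
\begin{itemize}
\item[(a)] Its mean is zero.
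\item[(b)] $\E[|\langle\cm{E}_i,\cm{T}\rangle|^{1+\epsilon}\mid\mathcal{F}_{i-1}]\leq\nu^{1+\epsilon}$ whenever $\|\cm{T}\|_\Fr=1$.
\item[(c)] The same bound holds with $\nu_\delta$ in place of $\nu$ whenever $\cm{T}=\bm{v}_1\circ\cdots\circ\bm{v}_d$, where the $\bm{v}_k$ are unit vectors and $\bm{v}_k\in\mathcal{V}(\bm{U}_k^*,\delta)$ for all but at most one $k$.
\end{itemize}
\end{assumption}

The entries of a noise tensor may depend on each other arbitrarily. Independent observations are a special case, and so are the martingale difference errors of time series analysis. Condition (c) always holds with $\nu_\delta=\nu$. It is the local moment condition of \citet{ZWLS24}, except that they test the free mode only with coordinate vectors. For $\epsilon=1$, coordinate vectors also suffice in our proof.

\subsection{Estimation by Gradual Dimension Reduction}

The cross product $(\cm{Y}_1)_{(k)}(\cm{Y}_2)_{(k)}^\top$ is unbiased for $\cm{A}^*_{(k)}\cm{A}^{*\top}_{(k)}$. Moment conditions control the Frobenius norm of its error, but they do not exclude large spurious singular values. They only limit the number of these, to about $p^{d+1}(\nu/\underline\sigma)^4$. We therefore retain many singular vectors, project the next two observations onto their span, and repeat. Above SNR $p^{d/4}$, the retained dimension falls doubly exponentially.

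For $J\geq1$ rounds, let $N=(d+1)^J$ and use the schedule
\begin{equation}\label{eq:schedule}
s_j=2^{-j}\,p^{(N-(d+1)^j)/(N-1)},\qquad j=0,\dots,J.
\end{equation}
It decreases from $s_0=p$ to $s_J<1$ and involves neither the signal strength nor the moments.

\begin{algorithm}[ht]
\caption{Gradual dimension reduction}\label{alg}
\begin{flushleft}
\textbf{input}: $\cm{Y}_1,\dots,\cm{Y}_{2J+1}$ and $r_1,\dots,r_d$; set $\bm{P}_k^{(0)}=\bm{I}_p$ for all $k$\\
\textbf{for} $j=1,2,\dots$, up to and including the first $j$ with $s_j\leq1$\\
\hspace*{0.8cm}$\cm{Z}\gets\cm{Y}_{2j-1}\times_{k=1}^d\bm{P}_k^{(j-1)}$ and $\cm{Z}'\gets\cm{Y}_{2j}\times_{k=1}^d\bm{P}_k^{(j-1)}$\\
\hspace*{0.8cm}$\bm{P}_k^{(j)}\gets$ projector onto the leading $r_k-1+\lceil s_j\rceil$ left singular vectors of\\
\hspace*{2.3cm}$\cm{Z}_{(k)}(\cm{Z}'_{(k)})^\top$, omitting those with singular value zero, for all $k$\\
\textbf{end for}\\
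$\widetilde{\bm{U}}_k\gets$ orthonormal basis of the range of the last $\bm{P}_k^{(j)}$\\
$\widehat{\bm{U}}_k\gets$ leading $r_k$ left singular vectors of $(\cm{Y}_{2J+1}\times_{l\neq k}\widetilde{\bm{U}}_l^\top)_{(k)}$\\
$\bm{\Pi}_k\gets\widehat{\bm{U}}_k(\widetilde{\bm{U}}_k^\top\widehat{\bm{U}}_k)^{-1}\widetilde{\bm{U}}_k^\top$\\
\textbf{return} $\widehat{\cm{A}}=\cm{Y}_{2J+1}\times_{k=1}^d\bm{\Pi}_k$, or zero if a step is undefined
\end{flushleft}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Suppose that Assumption \ref{as} holds with $n=2J+1$, and let $\eta\in(0,1)$. There are constants $C_1,C_2$, depending only on $d$ and $r$, such that if
\begin{equation}\label{eq:snr}
\underline\sigma/\nu\geq C_1\kappa(\eta\delta)^{-1}p^{\theta_J},
\end{equation}
then with probability at least $1-\eta$ the output of Algorithm \ref{alg} satisfies
\[
\|\widehat{\cm{A}}-\cm{A}^*\|_\Fr\leq C_2\,\eta^{-1}\nu_\delta\sqrt p .
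\]
\end{theorem}

The global moment $\nu$ enters only the SNR requirement. The error depends on the local moment and has the order $\sqrt p$ of the Gaussian minimax rate for fixed $n$ \citep{ZX18}. Once $(d+1)^J\geq1+\log p$, we have $p^{\theta_J}\leq e^{d/4}p^{d/4}$, so the Gaussian computational threshold is reached without logarithmic factors.

\begin{remark}
If $n\geq8J$ observations are available, replace the pair in round $j$ by averages over two consecutive blocks of length $\lceil2^{-j/2}n/20\rceil$. Use the average of the remaining observations, at least $n/2$ of them, in the last step. Martingale differences satisfy $\E|\sum X_i|^{1+\epsilon}\leq2\sum\E|X_i|^{1+\epsilon}$ \citep{vBE65}. Hence the noise level in round $j$ is at most $C2^{j/4}\nu n^{-\epsilon/(1+\epsilon)}$, and the bound \eqref{eq:round} in the proof remains summable. Theorem \ref{thm:upper} then holds with $\nu$ and $\nu_\delta$ multiplied by $n^{-\epsilon/(1+\epsilon)}$.
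\end{remark}

\section{Limits for Arbitrary Estimators}\label{sec:lower}

\subsection{Martingale Difference Noise}

The main result uses the usual Rademacher spike and noise with finite variance.

\begin{theorem}\label{thm:lower}
For every $d\geq2$ there is a constant $C_0$ with the following property. Let $n\geq1$, $\eta\in(0,1/2]$, and
\begin{equation}\label{eq:lowsnr}
1\leq\sigma\leq\eta^{C_0^n}\,p^{\theta_n}.
\end{equation}
Then there are random tensors $\cm{W}_1,\dots,\cm{W}_n$ such that the observations
\[
\cm{Y}_i=\sigma\bm{u}^{\circ d}\odot\cm{W}_i=\sigma\bm{u}^{\circ d}+\cm{E}_i
\]
satisfy both of the following.
\begin{itemize}
\item[(a)] For every fixed $\bm{u}\in\mathbb{H}_p$ and every $i$, $\E[\cm{E}_i\mid\mathcal{F}_{i-1}]=0$ and $\mathrm{Cov}(\cm{E}_i\mid\mathcal{F}_{i-1})\preceq\bm{I}$.
\item[(b)] If $\bm{u}$ is uniform on $\mathbb{H}_p$ and independent of the $\cm{W}_i$, then every unit-vector estimator $\widehat{\bm{u}}$ based on $\cm{Y}_1,\dots,\cm{Y}_n$ has $\E\langle\widehat{\bm{u}},\bm{u}\rangle^2\leq\eta$.
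\end{itemize}
\end{theorem}

Part (a) implies Assumption \ref{as} with $\nu=1$ for all $\epsilon$ and $\delta$. It also bounds all local moments of \citet{ZWLS24} by one, at every radius. Consequently, under moment conditions alone, no method can supply the initial value that local algorithms need at SNR $\sqrt p$ from a bounded number of observations.

The idea of the construction is as follows. Each index $a\in[p]$ carries a pair of vectors $(y_a,z_a)$ over a finite field. An observation reveals, after rescaling, the entries $(a_1,\dots,a_d)$ whose hashed labels satisfy an affine relation $\bm{z}=\bm{M}\bm{y}+\bm{b}$, with $\bm{M}$ a symmetric $d\times d$ matrix. Symmetry gives $\sum_{k,l}\bm{M}_{kl}\,\omega(y_k,y_l)=0$ for every alternating form $\omega$. Certain quadratic sign changes of $\bm{u}$ therefore leave all revealed entries unchanged.

The variance is small because the entries of $\bm{M}$ lie in a large extension of the field over which the hash is linear. The next hash is taken to be linear over that extension. It then commutes with $\bm{M}$, and some sign changes stay invisible to both observations. Each observation consumes one level of a tower of fields.

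\begin{remark}
The conditional covariance can be made exactly $\bm{I}$, so that the first two conditional moments are those of Gaussian noise. Let $\bm{\Sigma}_i\preceq\bm{I}$ be the covariance of $\cm{E}_i$ given the earlier randomness of the construction. Add independent Gaussian noise scaled to have covariance $\gamma^{-1}(\bm{I}-\bm{\Sigma}_i)$ with probability $\gamma$, and nothing otherwise. The bound in (b) increases by at most $n\gamma$, and $\gamma>0$ is arbitrary.
\end{remark}

\subsection{Exchangeable Noise}

In Theorem \ref{thm:lower}, the law of each noise tensor is adapted to the past. The barrier $p^{d/4}$ does not depend on this ordering.

\begin{theorem}\label{thm:exch}
For all $d\geq2$, $n\geq1$, and $\eta\in(0,1/2]$, there is $c(d,n,\eta)>0$ such that the following holds whenever $1\leq\sigma\leq c(d,n,\eta)\,p^{d/4}$. There are exchangeable $\cm{W}_1,\dots,\cm{W}_n$ for which Theorem \ref{thm:lower}(b) holds and, for every $\bm{u}\in\mathbb{H}_p$ and every $i$,
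\[
\E[\cm{E}_i\mid\cm{E}_j,\,j\neq i]=0\qquad\text{and}\qquad\mathrm{Cov}(\cm{E}_i\mid\cm{E}_j,\,j\neq i)\preceq\bm{I}.
\]
\end{theorem}

Thus no argument that uses independence only through the conditional mean and covariance of held-out observations can reach a smaller exponent than $d/4$ with bounded $n$.

\subsection{The Critical Signal Strength}

Fix $\epsilon\in(0,1]$. Say that an estimator succeeds at level $\sigma_0$ if
\[
\mathbb{P}\big(\|\widehat{\cm{A}}-\cm{A}^*\|_\Fr\leq\|\cm{A}^*\|_\Fr/4\big)\geq3/4
\]
for every rank-one $\cm{A}^*$ with $\|\cm{A}^*\|_\Fr\geq\sigma_0$ and all noise satisfying Assumption \ref{as}(a,b) with $\nu=1$. Let $\sigma_{\mathrm{stat}}(n)$ be the infimum of the levels at which some estimator succeeds. Let $\sigma_{\mathrm{alg}}(n)$ be the same quantity for Algorithm \ref{alg} with $J=\lfloor(n-1)/2\rfloor$.

\begin{corollary}\label{cor}
There are $c,C>0$, depending only on $d$, such that the following hold for all large $p$.
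\begin{itemize}
\item[(a)] If $3\leq n\leq c\log\log p$, then
\[
p^{\frac d4+\frac d8(d+1)^{-n}}\leq\sigma_{\mathrm{stat}}(n)\leq\sigma_{\mathrm{alg}}(n)\leq Cp^{\theta_{\lfloor(n-1)/2\rfloor}}.
\]
In particular, both thresholds equal $p^{d/4+o(1)}$ when $n\to\infty$ in this range.
\item[(b)] If $1\leq n\leq c\log\log p$, then $\sigma_{\mathrm{alg}}(2n+1)\leq C2^{C_0^n}\sigma_{\mathrm{stat}}(n)$.
\item[(c)] If $n\geq C\log\log p$, then $\sigma_{\mathrm{alg}}(n)\leq Cp^{d/4}$. If $n\leq c\log\log p$, then $\sigma_{\mathrm{stat}}(n)/p^{d/4}\to\infty$.
\end{itemize}
\end{corollary}

With Gaussian noise and the same $n$, the statistical threshold is $p^{1/2+o(1)}$. On the polynomial scale, passing to the moment class leaves the performance of efficient methods unchanged and removes the entire advantage of inefficient ones.

\begin{remark}\label{rem:one}
For one observation, $\sigma_{\mathrm{stat}}(1)\asymp p^{d/2}$. The upper bound follows from $\widehat{\cm{A}}=\cm{Y}_1$ and Lemma \ref{lem:weak}. For the lower bound, let $\cm{A}^*$ and $\cm{E}_1$ be independent copies of $p^{d/2}\bm{u}_1\circ\cdots\circ\bm{u}_d$, with independent uniform $\bm{u}_k\in\mathbb{H}_p$. The noise has mean zero and covariance $\bm{I}$. The two summands are nearly orthogonal, and they are exchangeable given their sum.
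\end{remark}

\section{Conclusion and Discussion}\label{sec:conc}

When the noise is described only by conditional moments and observations are few, $p^{d/4}$ is an information-theoretic limit of tensor PCA, and a simple spectral procedure attains it. Local moments determine the error once the signal has been located. They do not make it possible to locate the signal at SNR $\sqrt p$.

Three questions remain. First, the observations in Theorems \ref{thm:lower} and \ref{thm:exch} share a hidden algebraic structure. Theorem \ref{thm:upper} covers independent observations, but we do not know whether a bounded number of them can give an exponent below $d/4$. Second, for $n\gtrsim p$ and $\epsilon=1$, the usual median-of-means argument over a net of rank-one tensors restores the Gaussian threshold $\sqrt{p/n}$. The sample size between $\log\log p$ and $p$ at which the gap reopens is unknown. Third, our construction controls two moments, and the effect of higher moment conditions is open.

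\appendix

\section{Analysis of Gradual Dimension Reduction}

\subsection{Proof of Theorem \ref{thm:upper}}

There are four steps. The first three show that the loop loses little of the signal, and the fourth treats the final observation.

\medskip\noindent\textit{Step 1.} (Notation and the schedule)

Let $x=\nu p^{\theta_J}/\underline\sigma$, so that $\kappa x\leq\eta\delta/C_1\leq1$. Let $J'\leq J$ be the number of rounds executed, which is deterministic. Put
\[
\cm{B}^{(j)}=\cm{A}^*\times_{k=1}^d\bm{P}_k^{(j)},\qquad\rho_j=\|\cm{B}^{(j)}-\cm{B}^{(j-1)}\|_\Fr,\qquad\mathcal{G}_j=\Big\{\sum_{l\leq j}\rho_l\leq\delta\underline\sigma\Big\}\in\mathcal{F}_{2j}.
\]
The range of $\bm{P}_k^{(j)}$ lies in that of $\bm{P}_k^{(j-1)}$. Hence $\cm{B}^{(j)}=\cm{B}^{(j-1)}\times_{k=1}^d\bm{P}_k^{(j)}$, and
\begin{equation}\label{eq:tele}
\rho_j\leq\sum_{k=1}^d\|(\bm{I}-\bm{P}_k^{(j)})\cm{B}^{(j-1)}_{(k)}\|_\Fr.
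\end{equation}
For $j\leq J'$ we have $s_{j-1}>1$, so every $\bm{P}_k^{(j-1)}$ has rank at most $m:=2rs_{j-1}$. From \eqref{eq:schedule} and $\theta_J\geq1/2$,
\begin{equation}\label{eq:sched2}
s_{j-1}\leq2^{1-j}p^{2\theta_J},\qquad s_{j-1}^d\leq s_{j-1}^{d+1}/s_j=2^{1-d(j-1)}p^{4\theta_J}.
\end{equation}

\medskip\noindent\textit{Step 2.} (One round)

Fix $j\leq J'$ and $k$. Condition on $\mathcal{F}_{2j-2}$ and work on $\mathcal{G}_{j-1}$. The matrix $\bm{B}=\cm{B}^{(j-1)}_{(k)}$ has rank $r_k$, with $\sigma_{r_k}(\bm{B})\geq\underline\sigma/2$ and $\|\bm{B}\|_\Fr\leq\sqrt r\kappa\underline\sigma$. Let $\bm{U}$ contain its $r_k$ left singular vectors. Write $\cm{Z}_{(k)}=\bm{B}+\bm{N}$ and $\cm{Z}'_{(k)}=\bm{B}+\bm{N}'$. Then
\[
\bm{G}:=\cm{Z}_{(k)}(\cm{Z}'_{(k)})^\top=\bm{B}\bm{B}^\top+\bm{\Delta},\qquad\bm{\Delta}=\bm{N}\bm{B}^\top+(\bm{B}+\bm{N})\bm{N}'^\top.
\]
A linear map $\bm{X}\mapsto\bm{L}\bm{X}\bm{R}$ has Frobenius norm $\|\bm{L}\|_\Fr\|\bm{R}\|_\Fr$. Lemma \ref{lem:weak}, applied to $\cm{E}_{2j-1}$, therefore gives
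\[
\E\|\bm{N}\|_\Fr\leq2\nu m^{d/2},\qquad\E\|\bm{N}\bm{B}^\top\|_\Fr\leq2\nu\sqrt m\|\bm{B}\|_\Fr.
\]
Applied to $\cm{E}_{2j}$ given $\mathcal{F}_{2j-1}$, it bounds the conditional means of $\|(\bm{B}+\bm{N})\bm{N}'^\top\|_\Fr$ and $\|(\bm{B}+\bm{N})\bm{N}'^\top\bm{U}\|_\Fr$ by $2\nu\sqrt m\|\bm{B}+\bm{N}\|_\Fr$ and $2\nu\sqrt r\|\bm{B}+\bm{N}\|_\Fr$, respectively. Thus
\begin{equation}\label{eq:delta}
\begin{split}
\E\|\bm{\Delta}\|_\Fr&\leq4\nu\sqrt m\|\bm{B}\|_\Fr+4\nu^2m^{(d+1)/2},\\
\E\|\bm{\Delta}\bm{U}\|_\Fr&\leq4\nu\sqrt m\|\bm{B}\|_\Fr+4\nu^2\sqrt r\,m^{d/2}.
\end{split}
\end{equation}
Let $\bm{P}=\bm{P}_k^{(j)}$. Since $\bm{B}\bm{B}^\top$ has rank $r_k$, Weyl's inequality gives
\[
\|(\bm{I}-\bm{P})\bm{G}\|=\sigma_{r_k+\lceil s_j\rceil}(\bm{G})\leq\sigma_{\lceil s_j\rceil}(\bm{\Delta})\leq\|\bm{\Delta}\|_\Fr/\sqrt{\lceil s_j\rceil}.
\]
It follows that
\[
\frac{\underline\sigma}2\|(\bm{I}-\bm{P})\bm{B}\|_\Fr\leq\|(\bm{I}-\bm{P})\bm{B}\bm{B}^\top\bm{U}\|_\Fr\leq\frac{\sqrt r\,\|\bm{\Delta}\|_\Fr}{\sqrt{\lceil s_j\rceil}}+\|\bm{\Delta}\bm{U}\|_\Fr.
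\]
Combining this with \eqref{eq:tele}, \eqref{eq:sched2}, and \eqref{eq:delta},
\begin{equation}\label{eq:round}
\E[\rho_j1_{\mathcal{G}_{j-1}}]\leq C\Big(\kappa\nu\sqrt{s_{j-1}}+\frac{\nu^2}{\underline\sigma}\sqrt{s_{j-1}^{d+1}/s_j}\Big)\leq C\underline\sigma\big(2^{-j/2}\kappa x+2^{-j}x^2\big).
\end{equation}

\medskip\noindent\textit{Step 3.} (All rounds)

If $\mathcal{G}_{J'}$ fails, then $\sum_{j\leq J'}\rho_j1_{\mathcal{G}_{j-1}}>\delta\underline\sigma$, as one sees at the first $j$ for which $\mathcal{G}_j$ fails. By \eqref{eq:round} and Markov's inequality, this has probability at most $C\kappa x/\delta\leq\eta/2$ when $C_1$ is large.

On $\mathcal{G}_{J'}$, the matrix $\cm{B}^{(J')}_{(k)}$ has rank $r_k$. So $\widetilde{\bm{P}}_k=\bm{P}_k^{(J')}$, whose rank is at most $r_k$, has rank exactly $r_k$. Moreover $\|(\bm{I}-\widetilde{\bm{P}}_k)\cm{A}^*_{(k)}\|_\Fr\leq\|\cm{A}^*-\cm{B}^{(J')}\|_\Fr\leq\delta\underline\sigma$. Hence $\|\widetilde{\bm{P}}_k-\bm{U}_k^*\bm{U}_k^{*\top}\|\leq\delta$, and every column of $\widetilde{\bm{U}}_k$ belongs to $\mathcal{V}(\bm{U}_k^*,\delta)$.

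\medskip\noindent\textit{Step 4.} (The final observation)

Let $\bm{R}_k=(\cm{E}_{2J+1}\times_{l\neq k}\widetilde{\bm{U}}_l^\top)_{(k)}$ and $R=\sum_k\|\bm{R}_k\|_\Fr$. On $\mathcal{G}_{J'}$, Assumption \ref{as}(c) and Lemma \ref{lem:weak} show that each of the at most $r^{d-1}$ columns of $\bm{R}_k$ has conditional expected norm at most $2\nu_\delta\sqrt p$. So with probability at least $1-\eta$, the event $\mathcal{G}_{J'}$ holds and $R\leq C\eta^{-1}\nu_\delta\sqrt p$. We work on this event. By \eqref{eq:snr} we may assume $2^dR\leq\underline\sigma/4$.

Put $\bm{H}_k=(\cm{A}^*\times_{l\neq k}\widetilde{\bm{U}}_l^\top)_{(k)}$ and $\widehat{\bm{P}}_k=\widehat{\bm{U}}_k\widehat{\bm{U}}_k^\top$. Since $\bm{H}_k$ has rank at most $r_k$, the Eckart--Young theorem gives $\|(\bm{I}-\widehat{\bm{P}}_k)\bm{H}_k\|_\Fr\leq2\|\bm{R}_k\|_\Fr$. With $\bm{V}=\otimes_{l\neq k}\bm{U}_l^*$ and $\widetilde{\bm{V}}=\otimes_{l\neq k}\widetilde{\bm{U}}_l$, we have
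\[
\cm{A}^*_{(k)}=\bm{H}_k(\bm{V}^\top\widetilde{\bm{V}})^{-1}\bm{V}^\top,\qquad\|(\bm{V}^\top\widetilde{\bm{V}})^{-1}\|\leq(1-\delta^2)^{-(d-1)/2}\leq2^{d-1}.
\]
Therefore
\begin{equation}\label{eq:last}
\|(\bm{I}-\widehat{\bm{P}}_k)\cm{A}^*_{(k)}\|_\Fr\leq2^d\|\bm{R}_k\|_\Fr\leq\underline\sigma/4.
\end{equation}
This yields $\|\widehat{\bm{P}}_k-\widetilde{\bm{P}}_k\|\leq1/4+\delta\leq3/4$, and so $\|\bm{\Pi}_k\|=\|(\widetilde{\bm{U}}_k^\top\widehat{\bm{U}}_k)^{-1}\|\leq2$.

Because $\bm{I}-\bm{\Pi}_k=(\bm{I}-\bm{\Pi}_k)(\bm{I}-\widehat{\bm{P}}_k)$, telescoping over the modes and \eqref{eq:last} give $\|\cm{A}^*\times_{k=1}^d\bm{\Pi}_k-\cm{A}^*\|_\Fr\leq CR$. Also $\|\cm{E}_{2J+1}\times_{k=1}^d\bm{\Pi}_k\|_\Fr\leq2^d\|\bm{R}_1\|_\Fr$. Hence $\|\widehat{\cm{A}}-\cm{A}^*\|_\Fr\leq CR$. \qed

\subsection{Auxiliary Lemma}

The following Gaussian averaging argument is standard; compare Lemma 4.1 of \citet{CTBJ20}.

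\begin{lemma}\label{lem:weak}
If a random vector $\bm{x}$ satisfies $\E|\langle\bm{x},\bm{v}\rangle|\leq\nu\|\bm{v}\|_2$ for all $\bm{v}$, then $\E\|\bm{L}\bm{x}\|_2\leq2\nu\|\bm{L}\|_\Fr$ for every fixed matrix $\bm{L}$.
\end{lemma}

\begin{proof}
For an independent standard Gaussian vector $\bm{g}$,
\[
\E\|\bm{L}\bm{x}\|_2=\sqrt{\pi/2}\,\E|\langle\bm{L}^\top\bm{g},\bm{x}\rangle|\leq2\nu\,\E\|\bm{L}^\top\bm{g}\|_2\leq2\nu\|\bm{L}\|_\Fr.\qedhere
\]
\end{proof}

\section{Proofs of the Lower Bounds}

\subsection{General Proof Strategy}

All fields in this appendix are finite of characteristic two. Let $D=3^{d(d+1)/2}$. Let $\bm{M}(t)$ be the symmetric $d\times d$ matrix whose $d(d+1)/2$ entries on and above the diagonal are $t,t^3,t^9,\dots$, in any fixed order.

For a finite vector space $S$, a \emph{labelling in $S$} assigns a pair $(y_a,z_a)\in S^2$ to each $a\in[p]$. It is \emph{balanced} if no pair is used more than $2p/|S|^2$ times. A balanced labelling exists when $|S|^2\leq p$, and its image under an additive surjection is balanced.

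For $\bm{a}=(a_1,\dots,a_d)\in[p]^d$, write $\bm{y}_{\bm{a}}=(y_{a_1},\dots,y_{a_d})\in S^d$, and define $\bm{z}_{\bm{a}}$ in the same way. Maps on $S$ act on such tuples componentwise, and a matrix acts by $(\bm{M}\bm{y})_k=\sum_l\bm{M}_{kl}y_l$. Given a map $\phi:S\to S'$, a matrix $\bm{M}$ over the scalars of $S'$, and $\bm{b}\in(S')^d$, define the real tensor
\[
\cm{W}(\phi,\bm{M},\bm{b})_{\bm{a}}=|S'|^d\cdot1\{\phi\bm{z}_{\bm{a}}=\bm{M}\phi\bm{y}_{\bm{a}}+\bm{b}\}.
\]
Both theorems use weights of this form. Lemma \ref{lem:cov} bounds the covariance of one observation, and Lemma \ref{lem:hide} shows that the observations together do not identify $\bm{u}$. The task is to arrange the fields so that both lemmas apply.

\subsection{Proof of Theorem \ref{thm:lower}}

\noindent\textit{Step 1.} (Fields and dimensions)

Choose a field $\K_0$ with $4/\eta\leq|\K_0|\leq8/\eta\leq\eta^{-4}$. Choose a tower $\K_0\subset\K_1\subset\cdots\subset\K_n$ in which $\K_i=\K_{i-1}(\vartheta_i)$ has degree $D$ over $\K_{i-1}$. Put $q=|\K_n|\leq\eta^{-4D^n}$ and $N=(d+1)^n$. With $C_0=8d(d+1)D$, condition \eqref{eq:lowsnr} implies
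\begin{equation}\label{eq:q}
1\leq\sigma\leq q^{-2dN}p^{\theta_n}.
\end{equation}
Note that $\theta_n\leq3d/8$ and $nd+2\leq N+1$. So \eqref{eq:q} gives $p\geq q^{16N/3}\geq q^{2(nd+2)}$.

Let $h\geq0$ be the largest integer with $q^{2h(N-1)+2(nd+2)}\leq p$. By maximality, $p<q^{2h(N-1)+4N}$. Hence $p^{2\theta_n}\leq q^{hdN+3dN}$, and \eqref{eq:q} gives $\sigma^2\leq q^{hdN}$. Define
\[
S_i=\K_n^{h_i},\qquad h_i=h\big(N-(d+1)^i\big)+nd+2,\qquad i=0,\dots,n.
\]
The $h_i$ are nonincreasing, $|S_0|^2\leq p$, and $h_n=nd+2$. Since $(d+1)h_{i-1}-h_i=hdN+d(nd+2)$, we obtain
\begin{equation}\label{eq:budget}
2^{d+2}\sigma^2\,|S_i|\,|S_{i-1}|^{-(d+1)}\leq1,\qquad i=1,\dots,n.
\end{equation}

\medskip\noindent\textit{Step 2.} (Construction and conditional moments)

Fix a balanced labelling in $S_0$. Draw the following independently for $i=1,\dots,n$: a uniformly random surjective $\K_{i-1}$-linear map $\phi_i:S_{i-1}\to S_i$, and a uniformly random $\bm{b}_i\in S_i^d$. Set
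\[
\pi_i=\phi_i\cdots\phi_1,\qquad\bm{M}_i=\bm{M}(\vartheta_i),\qquad\cm{W}_i=\cm{W}(\pi_i,\bm{M}_i,\bm{b}_i),
\]
with $\pi_0$ the identity.

Condition on $(\phi_j,\bm{b}_j)_{j<i}$. The image of the labelling under $\pi_{i-1}$ is a balanced labelling in $S_{i-1}$. Apply Lemma \ref{lem:cov} to it, with the fields $\K_{i-1}\subset\K_i$. By \eqref{eq:budget}, $\cm{E}_i$ has conditional mean zero and conditional covariance at most $\bm{I}$. The earlier observations are functions of the conditioning variables, so (a) follows from the tower property.

\medskip\noindent\textit{Step 3.} (Non-identifiability)

Condition on all the $\phi_i$ and $\bm{b}_i$. The map $\tau_i=\phi_n\cdots\phi_{i+1}$, with $\tau_n$ the identity, is $\K_i$-linear. It therefore commutes with $\bm{M}_i\in\K_i^{d\times d}$. Applying it to the relation that defines $\cm{W}_i$, we see that $(\cm{W}_i)_{\bm{a}}\neq0$ implies
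\[
\pi_n\bm{z}_{\bm{a}}=\bm{M}_i\pi_n\bm{y}_{\bm{a}}+\tau_i\bm{b}_i.
\]
The image of the labelling under $\pi_n$ is balanced in $S_n=\K_n^{nd+2}$. Lemma \ref{lem:hide} gives $\E\langle\widehat{\bm{u}},\bm{u}\rangle^2\leq4/q\leq\eta$, which is (b). \qed

\subsection{Proof of Theorem \ref{thm:exch}}

\noindent\textit{Step 1.} (Construction)

Take $\K_0$ as above, and distinct primes $e_1,\dots,e_n\geq D$. Let $\K$ be the extension of $\K_0$ of degree $e_1\cdots e_n$, and let $\vartheta_i\in\K$ have degree $e_i$ over $\K_0$. By coprimality, $\vartheta_i$ also has degree $e_i$ over $\K^{(i)}=\K_0(\vartheta_j:j\neq i)$.

Let $S=\K^h$, with $h$ the largest integer such that $|S|^2\leq p$. Then $|S|^2>p/|\K|^2$. If $c(d,n,\eta)$ is small enough, the assumption $1\leq\sigma\leq c(d,n,\eta)p^{d/4}$ ensures that $h\geq nd+2$ and $2^{d+2}\sigma^2|S|^{-d}\leq1$.

Fix a balanced labelling in $S$. Let $g$ be a uniformly random $\K_0$-linear automorphism of $S$, and let $\bm{b}_1,\dots,\bm{b}_n\in S^d$ be uniform, all independent. Put $\cm{W}_i=\cm{W}(g,\bm{M}(\vartheta_i),\bm{b}_i)$. Lemma \ref{lem:hide}, applied conditionally to the image of the labelling under $g$, gives the conclusion of Theorem \ref{thm:lower}(b).

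\medskip\noindent\textit{Step 2.} (Conditioning on the other observations)

Fix $i$. The joint law is unchanged if we write $g=\phi g'$ and $\bm{b}_j=\phi\bm{b}_j'$ for $j\neq i$. Here $\phi$ is a uniform $\K^{(i)}$-linear automorphism, $g'$ is a uniform $\K_0$-linear automorphism, the $\bm{b}_j'$ and $\bm{b}_i$ are uniform, and all are independent.

For $j\neq i$, the map $\phi$ commutes with $\bm{M}(\vartheta_j)$, so $\cm{W}_j=\cm{W}(g',\bm{M}(\vartheta_j),\bm{b}_j')$. Conditioning on $g'$ and the $\bm{b}_j'$ thus determines all other observations and leaves $(\phi,\bm{b}_i)$ uniform. Lemma \ref{lem:cov}, with the fields $\K^{(i)}\subset\K$ and $S'=S$, shows that $\cm{E}_i$ has conditional mean zero and conditional covariance at most $2^{d+2}\sigma^2|S|^{-d}\bm{I}\preceq\bm{I}$.

Finally, reorder the $\cm{W}_i$ by an independent uniform permutation. This makes them exchangeable. The bounds hold conditionally on the permutation, and hence also without conditioning on it. \qed

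\subsection{Proof of Corollary \ref{cor}}

Theorem \ref{thm:upper} with $r=\kappa=1$, $\delta=1/2$, and $\eta=1/4$ gives $\sigma_{\mathrm{alg}}(n)\leq Cp^{\theta_J}$ for $J=\lfloor(n-1)/2\rfloor$. This is at most $Ce^{d/4}p^{d/4}$ once $(d+1)^J\geq1+\log p$.

For the lower bounds, suppose that $\|\widehat{\cm{A}}-\sigma\bm{u}^{\circ d}\|_\Fr\leq\sigma/4$. By the Eckart--Young theorem, the leading left singular vector $\widehat{\bm{u}}$ of $\widehat{\cm{A}}_{(1)}$ has $\langle\widehat{\bm{u}},\bm{u}\rangle^2\geq3/4$. Success with probability $3/4$ would give $\E\langle\widehat{\bm{u}},\bm{u}\rangle^2\geq9/16$. Theorem \ref{thm:lower} with $\eta=1/2$ therefore shows that $\sigma_{\mathrm{stat}}(n)\geq2^{-C_0^n}p^{\theta_n}$ whenever the right side is at least one.

Choose $c$ so that $(C_0(d+1))^n\leq\sqrt{\log p}$ for $n\leq c\log\log p$. Since $\theta_n-d/4\geq(d/4)(d+1)^{-n}$, for large $p$ we have
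\[
2^{-C_0^n}p^{\theta_n}\geq p^{\frac d4+\frac d8(d+1)^{-n}}\geq p^{d/4}\exp\big(\tfrac d8\sqrt{\log p}\big).
\]
Parts (a), (b), and (c) follow. \qed

\subsection{Auxiliary Lemmas}

The first lemma says that the graph of $\bm{M}(\vartheta)$ is in general position with respect to every subspace defined over the smaller field. This is a maximum rank distance property. What matters here is that a symmetric matrix can have it.

\begin{lemma}\label{lem:rank}
Let $\vartheta$ have degree at least $D$ over $\K$. If $\bm{P},\bm{Q}\in\K^{j\times d}$ and $[\bm{P}\ \bm{Q}]$ has rank $j$, then $\bm{P}+\bm{Q}\bm{M}(\vartheta)$ has rank $\min(j,d)$.
\end{lemma}

\begin{proof}
By adding or deleting rows, we may assume $j=d$. Regard $\det(\bm{P}+\bm{Q}\bm{X})$ as a polynomial over $\K$ in the entries of a symmetric matrix $\bm{X}$. Each variable occurs in at most two columns, so its degree is at most two. The substitution $\bm{X}=\bm{M}(t)$ then sends distinct monomials to distinct powers of $t$, all below $D$. Since $\vartheta$ is not a root of any nonzero polynomial over $\K$ of degree below $D$, it suffices to show that the original polynomial is nonzero.

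After row operations,
\[
\bm{P}=\begin{pmatrix}\bm{P}_1\\\bm{P}_2\end{pmatrix},\qquad\bm{Q}=\begin{pmatrix}\bm{Q}_1\\\bm{0}\end{pmatrix},
\]
where $\bm{Q}_1$ has full row rank $h$ and $\bm{P}_2$ has full row rank $d-h$. Choose an invertible matrix $[\bm{Z}\ \bm{Z}']$ such that the $h$ columns of $\bm{Z}$ span $\ker\bm{P}_2$. For symmetric $\bm{X}_0$,
\[
(\bm{P}+t\bm{Q}\bm{X}_0)[\bm{Z}\ \bm{Z}']=\begin{pmatrix}\bm{P}_1\bm{Z}+t\bm{Q}_1\bm{X}_0\bm{Z}&*\\\bm{0}&\bm{P}_2\bm{Z}'\end{pmatrix},
\]
and $\bm{P}_2\bm{Z}'$ is invertible. The determinant is a nonzero polynomial in $t$ if $\bm{Q}_1\bm{X}_0\bm{Z}$ is invertible.

To find such an $\bm{X}_0$, let $L_1$ be the row space of $\bm{Q}_1$ and $L_2$ the column space of $\bm{Z}$. Both are $h$-dimensional subspaces of $\K^d$. Take a basis $(\gamma_i)$ of $L_1\cap L_2$. Extend it by $(\alpha_i)$ to a basis of $L_1$, and by $(\beta_i)$ to a basis of $L_2$. These vectors are jointly independent, so they extend to a basis of $\K^d$. Let $\bm{X}_0$ represent the symmetric bilinear form that equals one on the pairs $(\gamma_i,\gamma_i)$, $(\alpha_i,\beta_i)$, and $(\beta_i,\alpha_i)$, and zero on all other pairs of basis vectors. Its matrix between the chosen bases of $L_1$ and $L_2$ is the identity.
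\end{proof}

\begin{lemma}\label{lem:cov}
Let $\K\subset\K'$, and let $\vartheta\in\K'$ have degree at least $D$ over $\K$. Let $S$ be a $\K$-vector space with a balanced labelling, and let $S'$ be a $\K'$-vector space with $|S'|\leq|S|$. Let $\phi:S\to S'$ be a uniform surjective $\K$-linear map, and let $\bm{b}\in(S')^d$ be uniform and independent of $\phi$. For every $\bm{u}\in\mathbb{H}_p$, the tensor $\bm{u}^{\circ d}\odot\cm{W}(\phi,\bm{M}(\vartheta),\bm{b})$ has mean $\bm{u}^{\circ d}$ and covariance at most
\[
2^{d+2}\,|S'|\,|S|^{-(d+1)}\,\bm{I}.
\]
\end{lemma}

\begin{proof}
Write $\bm{M}=\bm{M}(\vartheta)$ and $\cm{W}=\cm{W}(\phi,\bm{M},\bm{b})$. Averaging over $\bm{b}$ shows that each entry of $\cm{W}$ has mean one.

Fix $\cm{T}$ with $\|\cm{T}\|_\Fr=1$. Define two functions on $S^{2d}$ by
\[
w(\bm{y},\bm{z})=|S'|^d1\{\phi\bm{z}=\bm{M}\phi\bm{y}+\bm{b}\},\qquad
F(\bm{y},\bm{z})=|S|^{2d}\sum_{\bm{a}:\,(\bm{y}_{\bm{a}},\bm{z}_{\bm{a}})=(\bm{y},\bm{z})}(\bm{u}^{\circ d})_{\bm{a}}\cm{T}_{\bm{a}}.
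\]
With $\mathrm{avg}$ denoting the average over $S^{2d}$, we have $\langle\bm{u}^{\circ d}\odot\cm{W}-\bm{u}^{\circ d},\cm{T}\rangle=\mathrm{avg}((w-1)F)$. Each sum in the definition of $F$ has at most $(2p/|S|^2)^d$ terms. The Cauchy--Schwarz inequality thus gives $\mathrm{avg}(F^2)\leq2^d$.

Let $\chi:\K\to\{\pm1\}$ be a nontrivial additive character. Let $S^*$ and $(S')^*$ be the spaces of $\K$-linear functionals into $\K$. The rule $(c\ell)(x)=\ell(cx)$ makes $(S')^*$ a $\K'$-vector space. For $\xi\in(S^*)^{2d}$, put
\[
\widehat F(\xi)=\mathrm{avg}_{\bm{x}}\Big(F(\bm{x})\,\chi\Big(\sum_{i=1}^{2d}\xi_i(x_i)\Big)\Big).
\]
By Parseval's identity, $\sum_\xi\widehat F(\xi)^2\leq2^d$. For $\bl\in((S')^*)^d$, put $\zeta_{\bl}=(\bm{M}\bl,\bl)\in((S')^*)^{2d}$. Orthogonality of characters gives
\[
w(\bm{y},\bm{z})=\sum_{\bl}\chi\Big(\sum_{k}\ell_k\big((\bm{M}\phi\bm{y})_k+\phi z_k+b_k\big)\Big).
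\]
Since $\bm{M}$ is symmetric, it follows that
\[
\mathrm{avg}((w-1)F)=\sum_{\bl\neq0}\chi\Big(\sum_k\ell_k(b_k)\Big)\widehat F(\zeta_{\bl}\phi),
\]
where $\zeta_{\bl}\phi$ denotes componentwise composition. The characters of $\bm{b}$ are orthonormal. Hence
\begin{equation}\label{eq:var}
\E\big[\mathrm{avg}((w-1)F)\big]^2=\sum_\xi\lambda_\xi\widehat F(\xi)^2,\qquad\lambda_\xi=\sum_{\bl\neq0}\mathbb{P}(\zeta_{\bl}\phi=\xi).
\end{equation}

Fix $\xi$, and let $j$ be the dimension of the $\K$-span of its $2d$ components. They satisfy $2d-j$ independent $\K$-linear relations, which we write as the rows of $[\bm{Q}\ \bm{P}]$. Suppose that $\zeta_{\bl}\phi=\xi$. Since $\phi$ is surjective, the components of $\zeta_{\bl}$ satisfy exactly the same relations. In particular, they span a $j$-dimensional $\K$-space and
\[
(\bm{P}+\bm{Q}\bm{M})\bl=0.
\]
By Lemma \ref{lem:rank}, this $\K'$-linear system has rank $\min(2d-j,d)$. If $j\leq d$, its only solution is $\bl=0$, and so $\lambda_\xi=0$. If $j\geq d+1$, it has $|S'|^{j-d}$ solutions.

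Composition with $\phi$ is a uniform injective $\K$-linear map from $(S')^*$ to $S^*$. It sends $j$ given independent functionals to a uniformly random independent $j$-tuple. Each solution therefore contributes at most
\[
\prod_{i=0}^{j-1}\big(|S|-|\K|^i\big)^{-1}\leq|S|^{-j}\prod_{t\geq1}(1-2^{-t})^{-1}\leq4|S|^{-j}
\]
to $\lambda_\xi$. As $|S'|\leq|S|$ and $j\geq d+1$, we conclude that
\[
\lambda_\xi\leq4|S'|^{j-d}|S|^{-j}\leq4|S'||S|^{-(d+1)}.
\]
Substituting into \eqref{eq:var} proves the lemma.
\end{proof}

\begin{lemma}\label{lem:hide}
Let $S$ be a $\K$-vector space of dimension at least $nd+2$, with a balanced labelling. For $i=1,\dots,n$, fix a symmetric $\bm{M}_i\in\K^{d\times d}$, a tuple $\bm{b}_i\in S^d$, and a real tensor $\cm{W}_i$ whose entry at $\bm{a}$ is zero unless $\bm{z}_{\bm{a}}=\bm{M}_i\bm{y}_{\bm{a}}+\bm{b}_i$. Let $\bm{u}$ be uniform on $\mathbb{H}_p$. Then every unit vector $\widehat{\bm{u}}$ that is a function of $(\bm{u}^{\circ d}\odot\cm{W}_i)_{i\leq n}$ satisfies $\E\langle\widehat{\bm{u}},\bm{u}\rangle^2\leq4/|\K|$.
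\end{lemma}

\begin{proof}
The $\bm{b}_i$ have $nd$ components in total. So there is a surjective $\K$-linear map $\psi:S\to\K^2$ that vanishes on all of them. With $\chi$ as in the previous proof, define
\[
f(a)=\det(\psi y_a,\psi z_a)\in\K,\qquad\bm{s}_t=\big(\chi(tf(a))\big)_{a\in[p]}\in\{\pm1\}^p\quad(t\in\K).
\]
If $(\cm{W}_i)_{\bm{a}}\neq0$, then $\psi\bm{z}_{\bm{a}}=\bm{M}_i\psi\bm{y}_{\bm{a}}$, and
\[
\sum_{k=1}^df(a_k)=\sum_{k,l=1}^d(\bm{M}_i)_{kl}\det(\psi y_{a_k},\psi y_{a_l})=0,
\]
because $\bm{M}_i$ is symmetric and the determinant is alternating. Thus $\bm{s}_t^{\circ d}$ equals one on the support of every $\cm{W}_i$.

The vector $\bm{u}\odot\bm{s}_t$ therefore has the same law as $\bm{u}$ and produces the same data. Averaging over $t$,
\[
\E\langle\widehat{\bm{u}},\bm{u}\rangle^2=\E\,\frac1{|\K|}\sum_{t\in\K}\langle\widehat{\bm{u}},\bm{u}\odot\bm{s}_t\rangle^2=\E\sum_{v\in\K}\Big(\sum_{a:\,f(a)=v}\widehat u_au_a\Big)^2\leq\max_{v\in\K}\frac{|f^{-1}(v)|}p,
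\]
where the last step is the Cauchy--Schwarz inequality.

For independent uniform $y,z\in\K^2$, the determinant $\det(y,z)$ is uniform given $y\neq0$. It takes each value with probability at most $|\K|^{-2}+|\K|^{-1}\leq2/|\K|$. The labelling $(\psi y_a,\psi z_a)$ is balanced, so $|f^{-1}(v)|/p\leq4/|\K|$ for every $v$.
\end{proof}

\end{document}
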